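# A complexity dichotomy for approximating the conditional mode with polynomial product kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Modified conjugate gradient methods have been used to maximize a conditional density estimate built from the product Epanechnikov kernel, with the sample size $n$ equal to the dimension $d$. Their convergence theory concerns stationary points. We study how far it can be improved in the worst case. For this kernel, approximating the maximum within any constant factor is NP-hard, even with $d=n$ and equal weights. For weighted samples and a sufficiently small fixed relative error, the optimal running time is $2^{\Theta(n)}$ under the gap exponential time hypothesis. For the product biweight and triweight kernels, in contrast, we give a deterministic quasi-polynomial approximation scheme. These results are cases of a dichotomy for continuous, symmetric, compactly supported polynomial kernels with a single nondegenerate peak. Under the exponential time hypothesis, such a scheme exists if and only if the kernel has a Lipschitz derivative.

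**Keywords:** Conditional mode regression; Product kernel; Lower bound; Hardness of approximation; Approximation scheme.

## 1 Introduction

Conditional mode regression predicts a response by maximizing an estimated conditional density [3, 14]. Fix the covariate and measure the responses in units of the bandwidth. A product kernel estimator then leads to the problem

$$\max\{F(y):y\in\mathbb R^d\},\qquad F(y)=\sum_{i=1}^n w_iH(y-Y_i),\qquad H(y)=\prod_{j=1}^dK(y_j).\tag{1}$$

The input consists of observations $Y_i\in\mathbb Q^d$, which may be repeated, and rational weights $w_i>0$ determined by the covariates. Both $n\ge2$ and $d$ are part of the input. We write $F^*$ for the maximum and call $y$ an *$R$-approximate mode* if $F(y)\ge F^*/R$. Up to normalization, the usual polynomial kernels are

$$K^{\rm Epanechnikov}=(1-t^2)_+,\qquad K^{\rm biweight}=(1-t^2)_+^2,\qquad K^{\rm triweight}=(1-t^2)_+^3 .$$

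In 2025, Yacine and Abd Elhamid [16] proposed two conjugate gradient methods, MHS\* and MPRP\*. Under a strong Wolfe line search, they showed that a subsequence of the gradients tends to zero when the level set is bounded and the gradient is Lipschitz. They then applied both methods to (1) with the Epanechnikov kernel and $d=n$. Two gaps separate the theorems from the application: a stationary point need not be a maximizer, and this kernel has corners at $\pm1$. We show that the corners determine whether the first gap can be closed in quasi-polynomial time.

The closest earlier work concerns radial kernels. Lee, Li, Musco, Phillips, and Tai [8] gave a quasi-polynomial approximation scheme for the Gaussian kernel by random projection. A similar bound follows from Shenmaier's approximate centers [15]. Luo, Musco, and Widdershoven [10] extended the projection method to logistic, sigmoid, and other radial kernels. They also proved NP-hardness for the discontinuous box kernel at relative error $1/n$, and asked for hardness results for kernels used in practice. For mixtures of product distributions with freely chosen components, strong inapproximability is due to Conaty, Mauá, and de Campos [4]. In (1), however, all components are translates of one fixed function.

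The methods for radial kernels rely on rotation invariance, or on the mode lying in the convex hull of the data. Both properties can fail for (1). We prove that the product Epanechnikov kernel admits no constant-factor approximation in polynomial time unless P = NP. We also construct a quasi-polynomial scheme for the smoother kernels that needs neither property.

Section 2 defines the kernels and presents two algorithms. Section 3 proves the lower and upper bounds. Section 4 gives an explicit example, Section 5 returns to the regression problem, and Section 6 concludes.

## 2 Kernels and algorithms

We call $K$ *admissible* if it vanishes outside $[-1,1]$ and agrees on $[-1,1]$ with an even polynomial $P$ with rational coefficients such that

$$P(0)=1,\qquad P''(0)<0,\qquad P(1)=0,\qquad P\text{ is strictly decreasing on }[0,1].$$

Such a kernel is Lipschitz, with an integer constant $L_0$, and satisfies $K(t)\le e^{-\kappa_0t^2}$ for some $\kappa_0>0$. We say that $K$ is *smooth* if $P'(1)=0$, which is equivalent to $K$ having a Lipschitz derivative on $\mathbb R$. Otherwise $K$ *has a corner*. The kernel is fixed throughout, and all constants may depend on it.

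### 2.1 Main contributions

The hypotheses ETH and Gap-ETH are stated in Section 3. For an admissible kernel we prove the following.

- If $K$ has a corner, every constant approximation factor is NP-hard. Under ETH, polynomial time cannot even achieve the factor $n^{c/\ln\ln n}$, for some $c>0$ (Theorem 2).
- If $K$ has a corner, a sufficiently small fixed relative error on weighted samples takes time $2^{\Theta(n)}$ under Gap-ETH (Theorems 2 and 3).
- If $K$ is smooth, relative error $\varepsilon$ is achievable in time $\exp(O(\varepsilon^{-3}\ln^8(nd/\varepsilon)))$ times a polynomial in the input length (Theorem 4).

### 2.2 Algorithms

Let $0<\varepsilon\le1/2$. Fix an integer $B=O(\ln n)$ with $B\ge\max\{1,\kappa_0^{-1}\}\ln n$, and put

$$Q=\lceil L_0nd/\varepsilon\rceil,\qquad G=[-1,1]\cap Q^{-1}\mathbb Z,\qquad \mathcal Y=\{y\in G^d:\|y\|^2\le B\}.$$

Each algorithm is run $n$ times, once with each observation translated to the origin. It returns the best point found over all runs and branches.

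#### 2.2.1 An algorithm for all admissible kernels

This algorithm applies the maximization step of the modal EM method [9] to every weight vector in a finite list.

**Algorithm 1.**

*Step 1: Initialization.* Set $k=\lceil n/\varepsilon\rceil$.

*Step 2: Branching.* Branch over all nonnegative integers $k_1,\dots,k_n$ with sum $k$.

*Step 3: Maximization.* For each $j$, choose $\hat y_j\in G$ to maximize $\prod_{i:k_i>0}K(\hat y_j-Y_{ij})^{k_i}$. Record $\hat y$.

#### 2.2.2 An algorithm for smooth kernels

For finitely supported signed measures $q=(q_1,\dots,q_d)$ on $\mathbb R$, define

$$F(q)=\int F\,dq_1\cdots dq_d=\sum_iw_i\prod_j\int K(a-Y_{ij})\,dq_j(a).$$

This extension is linear in each $q_j$. If the measures are nonnegative, then

$$F(q)\le F^*\prod_jq_j(\mathbb R).\tag{2}$$

The algorithm replaces an unknown good point by known points, in $T$ small portions. At each stage it guesses sparse unbiased samples of the unknown point. It combines three known ideas: exhaustive sampling [1], Maurey's sparsification [13], and the small steps of the continuous greedy method [2].

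Write $\delta_a$ for the unit mass at $a$, and let $p(a)=\min\{1,\mu a^2\}$, with $\mu$ as in Step 1 below. For $z\in G^d$, put

$$\sigma_j(z)=\delta_0+\frac{\delta_{z_j}-\delta_0}{p(z_j)}\quad\text{if }z_j\ne0,\qquad \sigma_j(z)=\delta_0\quad\text{if }z_j=0 .$$

**Algorithm 2.**

*Step 1: Initialization.* With the integer $C_K$ of Lemma 2, set
$$\Gamma=C_KB,\qquad \mu=\lceil4B\Gamma^2/\varepsilon^2\rceil,\qquad T=\lceil6B\Gamma/\varepsilon\rceil,\qquad t=0.$$
Take an odd integer $r\ge8\ln(4d|G|)$ with $r=O(\ln(d|G|))$.

*Step 2: Branching.* Branch over all lists of $r$ vectors $z\in G^d$ with at most $2r\mu B$ nonzero entries in total.

*Step 3: Estimated gains.* For each $z$ in the list, form
$$q_j[z]=\frac1T\sum_{s=1}^t\delta_{y^s_j}+\Big(1-\frac tT\Big)\sigma_j(z).$$
For $a\in G$, let $g_j^z(a)$ be the value of $F$ at $q[z]$ after its $j$th entry is replaced by $\delta_a-\delta_0$. Let $\hat g_j(a)$ be the median of these $r$ values.

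*Step 4: Update.* Choose $y^{t+1}\in\mathcal Y$ to maximize $\sum_j\hat g_j(y_j)$. Increase $t$ by one, and return to Step 2 if $t<T$.

*Step 5: Rounding.* Start from $q_j=T^{-1}\sum_{s=1}^T\delta_{y_j^s}$. For $j=1,\dots,d$ in turn, replace $q_j$ by the point mass in its support that makes $F$ largest. Record the resulting point.

### 2.3 Two properties of the objective

Since $F(Y_i)\ge w_i$, we have

$$w_i\le F^*,\qquad \sum_iw_i\le nF^*.\tag{3}$$

The first lemma uses the localization argument of [8].

**Lemma 1.** *Let $K$ be admissible. In one of the $n$ runs, some $y^\circ\in\mathcal Y$ satisfies $F(y^\circ)\ge(1-\varepsilon)F^*$.*

*Proof.* Let $y^*$ be a maximizer. Some term satisfies $w_iH(y^*-Y_i)\ge F^*/n\ge w_i/n$. Translate this $Y_i$ to the origin. Then $|y_j^*|<1$ for all $j$, and $\kappa_0\|y^*\|^2\le\ln n$. Round each coordinate of $y^*$ toward zero to a point of $G$. By (3), this changes $F$ by at most $L_0ndF^*/Q\le\varepsilon F^*$. ∎

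The second lemma bounds all mixed differences of $F$ at once, with no dependence on $d$. It is the only place where smoothness is used.

**Lemma 2.** *Let $K$ be smooth. There is a positive integer $C_K$ with the following property. Let $q_1,\dots,q_d$ be finitely supported probability measures, and let $u_j\in[0,1]$ satisfy*
$$\int a^2dq_j(a)\le u_j,\qquad \sum_ju_j\le3B.$$
*For $S\subseteq\{1,\dots,d\}$, let $\Delta_S$ be the supremum of $|F(q')|$ over all $q'$ with $q_j'=q_j$ for $j\notin S$ and*
$$q_j'=\frac{\delta_{a_j}-\delta_{a_j'}}{a_j-a_j'},\qquad a_j\ne a'_j,\qquad |a_j|,|a_j'|\le\sqrt{u_j}\qquad(j\in S).$$
*Put $\Delta_S=0$ if there is no such $q'$. Then, with $\Gamma=C_KB$,*

$$\sum_S\Gamma^{-|S|}\Delta_S^2\le2(F^*)^2.\tag{4}$$

*Proof.* Let $L$ be the Lipschitz constant of $K'$. A nonnegative function $f$ on $\mathbb R$ with an $L$-Lipschitz derivative satisfies $f'^2\le2Lf$. Applying this to $K$ and to $1-K$ gives

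$$K'^2\le4LK(1-K).\tag{5}$$

Let $\chi_{ij}$ be the indicator of $|Y_{ij}|\le2$, and put
$$A_{ij}=\int K(a-Y_{ij})\,dq_j(a),\qquad J_{ij}=A_{ij}(1-A_{ij})+u_j\chi_{ij}.$$

For $j\in S$, the mean value theorem gives $\int K(a-Y_{ij})\,dq_j'(a)=K'(\theta-Y_{ij})$ for some $\theta$ with $\theta^2\le u_j\le1$. This value is zero if $\chi_{ij}=0$. Moreover, for every $a$,
$$K'(\theta-Y_{ij})^2\le2K'(a-Y_{ij})^2+4L^2(u_j+a^2).$$
Integrate against $q_j$, and use (5) and the concavity of $A\mapsto A(1-A)$. With $C_1=8L+8L^2$, we obtain

$$K'(\theta-Y_{ij})^2\le C_1\chi_{ij}J_{ij}.\tag{6}$$

Let $\nu$ put mass $1/K(1/2)$ at each of the points $\pm1/2$ and $\pm3/2$, and let $C_2=4/K(1/2)$ be its total mass. Then $\chi_{ij}\le\int K(a-Y_{ij})\,d\nu(a)$. By (6), the Cauchy–Schwarz inequality, and (2),

$$\begin{aligned}\Delta_S^2&\le\Big(\sum_iw_i\prod_{j\in S}\chi_{ij}\prod_{j\notin S}A_{ij}\Big)\Big(\sum_iw_i\prod_{j\in S}C_1J_{ij}\prod_{j\notin S}A_{ij}\Big)\\&\le F^*(C_1C_2)^{|S|}\sum_iw_i\prod_{j\in S}J_{ij}\prod_{j\notin S}A_{ij}.\end{aligned}$$

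Take $C_K\ge2C_1C_2(1+3C_2)$ and $\lambda=C_1C_2/\Gamma\in(0,1)$. Summing over $S$ gives

$$\sum_S\Gamma^{-|S|}\Delta_S^2\le F^*\sum_iw_i\prod_j(A_{ij}+\lambda J_{ij}).\tag{7}$$

For $A\in[0,1]$ and $x\ge0$, we have
$$A+\lambda A(1-A)+x\le A^{1-\lambda}+x\le(A+x)^{1-\lambda}(1+x)^\lambda .$$
The first inequality follows from $\ln(1/A)\ge1-A$, and the second is Hölder's inequality. Apply this with $x_{ij}=\lambda u_j\chi_{ij}$, and then use Hölder's inequality in $i$. The sum on the right of (7) is at most

$$\Big(\sum_iw_i\prod_j(A_{ij}+x_{ij})\Big)^{1-\lambda}\Big(\sum_iw_i\prod_j(1+x_{ij})\Big)^{\lambda}.$$

The first bracket is at most $F^*e^{3\lambda C_2B}$, by (2) applied to the measures $q_j+\lambda u_j\nu$. The second is at most $nF^*e^{3\lambda B}$, by (3). Since $n\le e^B$ and $C_2\ge1$, the whole expression is at most $F^*e^{\lambda B(1+3C_2)}\le e^{1/2}F^*$. This proves (4). ∎

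## 3 Complexity analysis

All algorithms below are deterministic. A *$(\gamma,D_0)$-gap formula* is a 3-CNF formula in which each variable occurs at most $D_0$ times, and which is either satisfiable or such that every assignment violates at least a fraction $\gamma$ of the clauses.

**Assumption 1 (ETH [7]).** Satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$.

**Assumption 2 (Gap-ETH [6, 11]).** For some $\gamma>0$ and $D_0$, satisfiability of $(\gamma,D_0)$-gap formulas with $M$ clauses cannot be decided in time $2^{o(M)}$.

The bound on occurrences in Assumption 2 is obtained from the usual sparse form by the linear-size reduction of [12]. The same reduction and Dinur's PCP theorem [5] give the following result.

**Theorem 1 ([5, 12]).** *There are constants $\gamma>0$ and $D_0$, and a polynomial-time map that takes a 3-CNF formula with $m$ clauses to an equisatisfiable $(\gamma,D_0)$-gap formula with $M\le m(\ln m)^{O(1)}$ clauses.*

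To encode such formulas, we use a corner to read the sign of a very small coordinate. A *pair system* on $x\in\{\pm1\}^N$ is a list of conjunctions $(x_j=\sigma)\wedge(x_l=\sigma')$ with $j\ne l$. Its value, $\mathrm{val}$, is the largest number of conjunctions that hold simultaneously. With $e_j$ the coordinate vectors of $\mathbb R^N$, define

$$F_0(y)=\sum_{j=1}^N\big[H(y-e_j)+H(y+e_j)\big],\qquad F_1(y)=\sum_{\text{conjunctions}}H(y-\sigma e_j-\sigma'e_l).$$

The function $F_0$ forces the coordinates to have nearly equal magnitudes while leaving their signs free. The function $F_1$ then counts satisfied conjunctions.

**Lemma 3.** *Let $K$ have a corner, and put $b=|P'(1)|/\sqrt{-P''(0)/2}$. Suppose that each variable of a pair system occurs in at most $D$ conjunctions. Then, for every $\Lambda\ge1$,*

$$\left|\max_y\Big(\frac{\Lambda}{\sqrt N}F_0(y)+F_1(y)\Big)-\frac{\Lambda b}{\sqrt{2e}}-\frac{b^2}{2\sqrt e}\,\frac{\mathrm{val}}N\right|\le C\Big(\frac1\Lambda+\frac\Lambda{\sqrt N}\Big),\tag{8}$$

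*where $C$ depends only on $K$ and $D$.*

*Proof.* The constants in this proof depend only on $K$ and $D$. For $s\in[0,1]$, put
$$\tau(s)=\min\{1,\sqrt{-\ln K(s)}\},\qquad \psi(s)=K(1-s)e^{\tau(s)^2}.$$
Then $K(s)\le e^{-\tau(s)^2}$, with equality when $\tau(s)<1$. Taylor expansion at $s=0$, together with boundedness away from $0$, gives

$$|\psi(s)-b\tau(s)|\le C\tau(s)^2\qquad(0\le s\le1).\tag{9}$$

For the lower estimate, take an optimal assignment $x$ and let $y=sx$, where $\tau(s)=(2N)^{-1/2}$. Then $F_0(y)=Ne^{-1/2}\psi(s)$ and $F_1(y)=\mathrm{val}\cdot e^{-1/2}\psi(s)^2$. The estimate follows from (9) and $\mathrm{val}\le DN/2$.

For the upper estimate, we may assume $y\in[-1,1]^N$, because projection onto this cube decreases no term. Let $x_j$ be the sign of $y_j$, with $x_j=1$ if $y_j=0$. Write $\tau_j=\tau(|y_j|)$ and $\psi_j=\psi(|y_j|)$. Since $K(y_j+x_j)=0$,

$$F_0(y)\le e^{-\|\tau\|^2}\sum_j\psi_j,\qquad F_1(y)\le e^{-\|\tau\|^2}\sum_{\text{satisfied by }x}\psi_j\psi_l .\tag{10}$$

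Decompose $\tau_j=a/\sqrt N+z_j$ with $\sum_jz_j=0$, and put $\rho=\|z\|$. Then $a\ge0$, $|z_j|\le1$, and $\|\tau\|^2=a^2+\rho^2$. From (9) and (10),

$$N^{-1/2}F_0(y)\le b\,ae^{-a^2-\rho^2}+CN^{-1/2}.\tag{11}$$

Next write $\psi_j=ba/\sqrt N+\zeta_j$. By (9), $|\zeta_j|\le C(|z_j|+a^2/N)$, and so $\|\zeta\|\le C(\rho+a^2/\sqrt N)$. The bound on occurrences gives
$$\sum_{\text{satisfied by }x}\psi_j\psi_l\le b^2a^2\,\frac{\mathrm{val}}N+D\big(ba\|\zeta\|+\|\zeta\|^2\big).$$
The factor $e^{-a^2-\rho^2}$ in (10) absorbs powers of $a$ and $\rho$. Hence

$$F_1(y)\le b^2\,\frac{\mathrm{val}}N\,a^2e^{-a^2}+C\big(\min\{\rho,1\}+N^{-1/2}\big).\tag{12}$$

Put $\theta=\min\{1,|a-2^{-1/2}|+\rho\}$. The function $ae^{-a^2-\rho^2}$ has a unique and nondegenerate maximum at $(2^{-1/2},0)$, and it tends to zero at infinity. The function $a^2e^{-a^2}$ is bounded and Lipschitz. Thus, for some $c>0$,
$$ae^{-a^2-\rho^2}\le(2e)^{-1/2}-c\theta^2,\qquad a^2e^{-a^2}\le(2\sqrt e)^{-1}+C\theta .$$
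By (11) and (12), the objective exceeds the two main terms of (8) by at most
$$C\theta-cb\Lambda\theta^2+C\Lambda/\sqrt N.$$
Maximizing over $\theta$ completes the proof. ∎

We can now prove the lower bounds.

**Theorem 2.** *Let $K$ be admissible with a corner. The following statements hold even when all observations have coordinates in $\{0,\pm1\}$.*

*(i) For every constant $R\ge1$, finding an $R$-approximate mode is NP-hard, even with equal weights and $d=n$.*

*(ii) Under Assumption 1, for every $A\ge1$ there is $c>0$ such that no algorithm finds an $n^{c/\ln\ln n}$-approximate mode in time $\exp(O(\ln^An))$, even with equal weights and $d=n$.*

*(iii) There is $\varepsilon_0>0$ such that, under Assumption 1, no algorithm finds a $(1+\varepsilon_0)$-approximate mode in time $2^{O(n^{1-\eta})}$, for any $\eta>0$. Under Assumption 2, for a suitable $\varepsilon_0>0$, none does so in time $2^{o(n)}$. Two distinct weights and $d\le n$ suffice.*

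*Proof.* Take a gap formula with $M$ clauses, where $M$ is large. Form the standard graph with one vertex for each occurrence of a literal. Two vertices are adjacent if they lie in the same clause or are negations of each other. This graph has bounded degree, and its independence number is the largest number of simultaneously satisfiable clauses. Let $E$ be its number of edges.

Order the vertices cyclically and attach a variable $x_j$ to each. For each vertex $j$, list the two conjunctions $(x_j=1)\wedge(x_{j+1}=\pm1)$. For each edge, list the three conjunctions on its ends other than the one that sets both to $1$. If $S=\{j:x_j=1\}$ spans $e(S)$ edges, exactly $E+|S|-e(S)$ conjunctions hold. The maximum of $|S|-e(S)$ is the independence number.

Add unused variables until their total number $N$ is a square, with $M\le N\le4M$. We obtain a pair system with bounded occurrences. Its value is $E+M$ if the formula is satisfiable, and at most $E+M-\gamma N/4$ otherwise.

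Let $F=\Lambda N^{-1/2}F_0+F_1$, and let $W$ be the sum of the two main terms of (8) when $\mathrm{val}=E+M$. In the unsatisfiable case this sum is smaller by at least $g=b^2\gamma/(8\sqrt e)$. Fix an integer $\Lambda$ with $C/\Lambda\le g/10$. For large $N$, the error in (8) is then at most $g/5$.

Compute a rational $V\in[W-2g/5,\,W-g/5]$. Since $W$ is bounded by a constant, there is a constant $\varepsilon_0>0$ such that

$$F^*\ge V\ \text{ in the satisfiable case},\qquad F^*<V/(1+\varepsilon_0)\ \text{ otherwise}.\tag{13}$$

Evaluating $F$ at a $(1+\varepsilon_0)$-approximate mode therefore decides satisfiability. The instance has $n=\Theta(M)$ observations, and its weights are $1$ and $\Lambda/\sqrt N$. This proves (iii), using Theorem 1 under Assumption 1 and the given gap formulas under Assumption 2.

To make the weights equal, list each $\pm e_j$ exactly $\Lambda$ times and each other observation $\sqrt N$ times. This multiplies $F$ by $\sqrt N$ and uses $n_0$ observations, where $2N\le n_0\le M^2$.

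Now apply the usual product amplification. Take as observations all $n=n_0^t$ concatenations of $t$ of these vectors. Because $H$ is a product, the new objective is $\prod_{s=1}^t\big(\sqrt NF(y^{(s)})\big)$, and the gap in (13) becomes $(1+\varepsilon_0)^t$. Appending zero coordinates makes $d=n$ without changing the maximum. A sufficiently large constant $t$ proves (i).

For (ii), take $t=\lceil M^{1/(4A)}\rceil$. Then
$$\ln n\le2t\ln M,\qquad \ln\ln n\ge\frac{\ln M}{4A}.$$
With $c=\ln(1+\varepsilon_0)/(8A)$, it follows that $n^{c/\ln\ln n}\le(1+\varepsilon_0)^t$. Also $\ln^An=O(\sqrt M)$. An algorithm as in (ii) would thus decide satisfiability in time $\exp(O(\sqrt M))$, contrary to Theorem 1 and Assumption 1. ∎

The next theorem shows that the exponent in (iii) under Gap-ETH is optimal up to a constant factor.

**Theorem 3.** *For every admissible kernel, Algorithm 1 returns a point with $F\ge(1-2\varepsilon)F^*$. Its running time is $(6/\varepsilon)^n$ times a polynomial in the input length and $1/\varepsilon$.*

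*Proof.* Consider the run and the point $y^\circ$ of Lemma 1, and put $\pi_i=w_iH(y^\circ-Y_i)/F(y^\circ)$. Draw $k$ independent indices from $\pi$, with empirical frequencies $\hat\pi_i=k_i/k$. The inequality $\ln x\le x-1$ gives

$$\mathbb E\sum_{\hat\pi_i>0}\hat\pi_i\ln\frac{\hat\pi_i}{\pi_i}\le\mathbb E\sum_{\pi_i>0}\frac{(\hat\pi_i-\pi_i)^2}{\pi_i}\le\frac{n-1}k\le\varepsilon .$$

Choose an outcome for which the first sum is at most $\varepsilon$, and follow the corresponding branch. Step 3 maximizes $\sum_{\hat\pi_i>0}\hat\pi_i\ln H(y-Y_i)$ over $G^d$. By Jensen's inequality,

$$\ln F(\hat y)\ge\sum_{\hat\pi_i>0}\hat\pi_i\ln\frac{w_iH(\hat y-Y_i)}{\hat\pi_i}\ge\sum_{\hat\pi_i>0}\hat\pi_i\ln\frac{w_iH(y^\circ-Y_i)}{\hat\pi_i}\ge\ln F(y^\circ)-\varepsilon .$$

Thus $F(\hat y)\ge(1-2\varepsilon)F^*$. Each run has at most $\binom{k+n}n\le(6/\varepsilon)^n$ branches, and each branch takes polynomial time. ∎

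We now show that the exponential cost disappears for smooth kernels.

**Theorem 4.** *For every smooth admissible kernel, Algorithm 2 returns a point with $F\ge(1-6\varepsilon)F^*$. Its running time is $\exp(O(\varepsilon^{-3}\ln^8(nd/\varepsilon)))$ times a polynomial in the input length.*

*Proof.* Consider the run and the point $y^\circ$ of Lemma 1. Along a branch, define the probability measures
$$q_j^t=\frac1T\sum_{s=1}^t\delta_{y_j^s}+\Big(1-\frac tT\Big)\delta_{y_j^\circ}.$$
We claim that, whatever $y^1,\dots,y^t$ are, some list in Step 2 gives

$$F(q^{t+1})\ge F(q^t)-5\varepsilon F^*/T.\tag{14}$$

Let $g_j(a)$ be the value of $F$ at $q^t$ after its $j$th entry is replaced by $\delta_a-\delta_0$. Draw $z$ with independent entries, taking $z_l=y_l^\circ$ with probability $p(y_l^\circ)$ and $z_l=0$ otherwise. The expected number of nonzero entries is at most $\mu B$.

If $y_l^\circ=0$, then $q_l[z]=q_l^t$. Otherwise,
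$$q_l[z]=q_l^t+\Big(1-\frac tT\Big)X_l\,\frac{\delta_{y_l^\circ}-\delta_0}{y_l^\circ},\qquad X_l=y_l^\circ\Big(\frac{\mathbf 1[z_l\ne0]}{p(y_l^\circ)}-1\Big).$$
The $X_l$ are independent and centered, with $\mathbb EX_l^2\le1/\mu$. By multilinearity, $g_j^z(a)$ has mean $g_j(a)$. Let $s_j(a)$ be its standard deviation.

For any $y\in\mathcal Y$, apply Lemma 2 to $q^t$ with

$$u_j=\max\Big\{\int a^2dq_j^t(a),\ y_j^2,\ (y_j^\circ)^2\Big\}.\tag{15}$$

These numbers lie in $[0,1]$ and have sum at most $3B$. The products $\prod_{l\in S}X_l$ for distinct sets $S$ are orthogonal, so
$$s_j(y_j)^2\le y_j^2\sum_{S\ne\emptyset,\ j\notin S}\mu^{-|S|}\Delta_{S\cup\{j\}}^2 .$$
Since $\mu\ge2\Gamma$, we have $m\mu^{1-m}\le2\Gamma^{2-m}/\mu$ for every integer $m\ge2$. The Cauchy–Schwarz inequality and (4) now give, for every $y\in\mathcal Y$,

$$\sum_js_j(y_j)\le\sqrt B\Big(\sum_{|S|\ge2}|S|\mu^{1-|S|}\Delta_S^2\Big)^{1/2}\le2\Gamma\sqrt{B/\mu}\,F^*\le\varepsilon F^*.\tag{16}$$

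Draw $r$ independent copies of $z$. By Chebyshev's inequality, each estimate $g_j^z(a)$ has error greater than $2s_j(a)$ with probability at most $1/4$. By Hoeffding's inequality, the median has such an error with probability at most $e^{-r/8}$. The probability that this happens for some pair $(j,a)$ is therefore at most $1/4$. By Markov's inequality, the list has more than $2r\mu B$ nonzero entries with probability at most $1/2$.

Hence some list allowed in Step 2 satisfies $|\hat g_j(a)-g_j(a)|\le2s_j(a)$ for all $j$ and $a$. Follow this branch and write $y=y^{t+1}$. Step 4 and (16), applied to both $y$ and $y^\circ$, give

$$\sum_j\big(g_j(y_j)-g_j(y_j^\circ)\big)\ge-4\varepsilon F^*.\tag{17}$$

We have $q_j^{t+1}=q_j^t+(\delta_{y_j}-\delta_{y_j^\circ})/T$. Expand $F(q^{t+1})-F(q^t)$ by multilinearity. The first-order terms sum to the left side of (17) divided by $T$.

For the higher-order terms, use (15) again and put $x=4B\Gamma/T^2\le1$. Since $\|y-y^\circ\|^2\le4B$, the Cauchy–Schwarz inequality and (4) bound their total absolute value by

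$$\sum_{|S|\ge2}\Delta_S\prod_{j\in S}\frac{|y_j-y_j^\circ|}T\le\sqrt2F^*\Big(\sum_{m\ge2}\frac{x^m}{m!}\Big)^{1/2}\le\sqrt2\,xF^*\le\frac{\varepsilon F^*}T .$$

This proves (14). Some branch therefore ends with
$$F(q^T)\ge F(y^\circ)-5\varepsilon F^*\ge(1-6\varepsilon)F^*.$$
Step 5 does not decrease $F$, by multilinearity.

It remains to bound the running time. Step 4 has the single integer constraint $\sum_j(Qy_j)^2\le Q^2B$, so dynamic programming solves it exactly. Thus each branch takes time polynomial in the input length and $1/\varepsilon$. The total number of branches is at most $n(1+rd|G|)^{2r\mu BT}$. With $\ell=\ln(nd/\varepsilon)$, we have
$$r,\ B,\ \ln(rd|G|)=O(\ell),\qquad \mu=O(\ell^3/\varepsilon^2),\qquad T=O(\ell^2/\varepsilon).$$
The stated bound follows. ∎

Theorems 2(ii) and 4 give the dichotomy.

**Corollary 1.** *Under Assumption 1, problem (1) with an admissible kernel $K$ has a quasi-polynomial-time approximation scheme if and only if $K$ has a Lipschitz derivative.*

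## 4 An explicit example

The mechanism of Lemma 3 is visible in a simple data set. Take the Epanechnikov kernel and the $n=2d$ observations $\pm e_j$, with unit weights and $d\ge2$. Then $F=F_0$ and $b=2$, and the estimates in the proof of Lemma 3 give
$$F^*=\sqrt{n/e}+O(1).$$

On the convex hull of the data, however, $F(y)\le2\|y\|_1\le2$. A method confined to the convex hull therefore loses a factor of order $\sqrt n$.

Every observation is also a stationary point with value $1$. Near $e_1$, the term centered at $e_1$ is smooth with zero gradient at $e_1$, and the term centered at $-e_1$ vanishes. Each remaining term contains two Lipschitz factors that vanish at $e_1$, so it is $O(\|y-e_1\|^2)$. If MHS\* or MPRP\* is applied to $-F$ from any observation, it stops immediately and loses a factor of order $\sqrt n$.

## 5 Application in conditional mode regression

The estimator in [16, Section 5] uses a Gaussian kernel for the covariate and the product Epanechnikov kernel for the response. The latter is required to be a density, so we take it to be zero outside $[-1,1]^d$. At a query point $x$ and bandwidth $h$, maximizing the estimator is problem (1) for the rescaled responses $Y_i/h$, with
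$$w_i=\exp\big(-\|x-X_i\|^2/(2h^2)\big).$$

Equal weights arise when all $X_i=x$. The two weights in Theorem 2(iii) arise, up to a common factor, from covariates at two distances from $x$. Rational approximations of these distances preserve the constant gap.

Theorem 2 thus limits every possible improvement of MHS\* and MPRP\* on this problem. Unless P = NP, no choice of conjugate parameter, line search, restart rule, or starting points can guarantee a constant fraction of the maximum in polynomial time.

For weighted samples, locating the mode is hard as well. Fix a positive integer $\rho$. To the instance in (13), add the observation $(2\rho+5)e_1$ with weight $V/(1+\varepsilon_0)$. Its term has support disjoint from all the others. In the unsatisfiable case it is the unique maximizer, while in the satisfiable case every maximizer has $|y_1|\le2$. It is therefore NP-hard to find a point within $\rho$ bandwidths of a global maximizer.

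With the biweight kernel, the objective has a Lipschitz gradient for every data set, as the convergence theory of [16] requires. Theorem 4 then also provides a global guarantee in quasi-polynomial time.

These statements concern worst-case data at a prescribed bandwidth. They do not contradict the simulations in [16], which use Gaussian data and cross-validation.

## 6 Conclusion

For admissible product kernels, the Lipschitz gradient condition separates two complexity regimes under ETH. A corner, as in the Epanechnikov kernel, makes every constant approximation factor NP-hard. For weighted samples it also makes a small fixed relative error cost $2^{\Theta(n)}$ time under Gap-ETH. Without a corner, every fixed relative error is achievable in quasi-polynomial time.

Algorithm 2 is a complexity bound and is not intended for practical use. We have not determined the best approximation factor for kernels with a corner, where choosing the best observation gives the factor $n$. We have also not treated the nonpolynomial kernels $(1-t^2)_+^p$ with $1<p<2$.
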